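\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{\large\textbf{Computational limits of hierarchical nonlocal priors in logistic regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The selection theory for product moment (pMOM) nonlocal priors and their hierarchical versions allows any prior scale matrix whose eigenvalues are bounded above and below. Using such a prior, however, requires a normalizing constant, and how accurately this constant can be computed does not seem to have been asked. In this paper, we study the question in terms of the model size $q$ and the condition number $\kappa$ of the scale matrix. When $\kappa\le3/2$, any relative accuracy can be reached in randomized polynomial time. When $\kappa>3/2$, it is NP-hard to locate the logarithm of the constant in an interval of length $aq$, for any $a$ below an explicit number $\alpha(\kappa)>0$. Our main result is that this exponent is exact for every $\kappa\ge10$, and that a Gaussian variational approximation attains it. For the hyper-pMOM prior in logistic regression, the same threshold $3/2$, applied to the observed information, governs the marginal likelihood even when the scale matrix is the identity. Hardness persists for pure noise responses once the condition number exceeds $2.46$.
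\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian variable selection ranks models by their marginal likelihoods. Its guarantees are usually proved for the exact values of these integrals, while data analysis relies on approximations. In logistic regression with a fixed Gaussian prior, the integrand is log-concave, so the two can be made as close as desired in polynomial time \citep{AK,LV}. Priors designed specifically for selection often lack this structure.

In this paper, we consider the product moment (pMOM) nonlocal prior of \citet{JR}. For a model $k$ with $q=|k|$ covariates, its first order version has density
\begin{equation}\label{pmom}
\pi(\beta\mid\tau,k)=d_k(2\pi)^{-q/2}\tau^{-3q/2}|U_k|^{1/2}\exp\Big(-\frac{\beta^\top U_k\beta}{2\tau}\Big)\prod_{j=1}^q\beta_j^2,\qquad\beta\in\R^q,
\end{equation}
where $U_k$ is positive definite and $d_k$ is a normalizing constant. The density vanishes on every coordinate hyperplane, which penalizes spurious covariates and also creates a mode in each of the $2^q$ orthants. An Inverse-Gamma prior on $\tau$ gives the hyper-pMOM prior. \citet{CL} proved strong selection consistency for this prior in high-dimensional logistic regression. Their theory allows any scale matrix with eigenvalues between two constants. Their implementation takes $U_k=I$, so that $d_k=1$, and uses a Laplace approximation at a single mode.

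This leaves open how much of the class covered by the theory can be put to use. Given a bound $\kappa$ on the condition number of $U_k$, how accurately can $d_k$ be computed in polynomial time? And does the difficulty disappear when $U_k=I$?

We show that the unavoidable error in $\log d_k$ per covariate is described by
\begin{equation}\label{alpha}
\alpha(\kappa)=\max_{s\ge0}\big\{\log(1+s)-\rho s\big\}-\max_{s\ge0}\big\{\E\log(1+s\xi^2)-\rho s\big\},\qquad\rho=\frac1{2(\kappa-1)},
\end{equation}
where $\xi\sim N(0,1)$. This function vanishes exactly when $\kappa\le3/2$, and in that range $d_k$ can be computed to any relative accuracy (Theorem \ref{thm:easy}). For larger $\kappa$, improving on $\alpha(\kappa)$ is NP-hard (Theorem \ref{thm:hard}). For every $\kappa\ge10$, a Gaussian variational approximation attains $\alpha(\kappa)$, and is therefore optimal among polynomial time methods (Theorem \ref{thm:opt}). Between $3/2$ and $10$ our bounds differ by a bounded factor. Finally, taking $U_k=I$ does not remove the difficulty, because it returns through the information matrix (Theorem \ref{thm:ml}).

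Section \ref{sec:method} introduces the model and the variational approximation. Section \ref{sec:main} states the results and relates them to earlier work. The algorithms are given in Section \ref{sec:comp}, and Section \ref{sec:disc} discusses what remains open. All proofs are in the supplementary material.

\section{Methodology}\label{sec:method}

\subsection{Hierarchical Nonlocal Priors in Logistic Regression}

Fix a model $k$ of size $q$. Let $X\in\R^{n\times q}$ be its design matrix, with rows $x_i^\top$, and let $y\in\{0,1\}^n$. The log-likelihood is
\[
L_n(\beta)=\sum_{i=1}^n\big\{y_ix_i^\top\beta-\log(1+e^{x_i^\top\beta})\big\},
\]
and we write $H_n(\beta)=-\nabla^2L_n(\beta)$. Let $\tau$ in \eqref{pmom} be Inverse-Gamma with shape $\lambda_1$ and scale $\lambda_2$. With $\nu=3q/2+\lambda_1$, the marginal likelihood is
\begin{equation}\label{ml}
m_k(y)=d_k\int e^{L_n(\beta)}w(\beta)\prod_{j=1}^q\beta_j^2\,d\beta,\qquad
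w(\beta)=\frac{\lambda_2^{\lambda_1}\Gamma(\nu)|U_k|^{1/2}}{\Gamma(\lambda_1)(2\pi)^{q/2}}\Big(\lambda_2+\frac{\beta^\top U_k\beta}2\Big)^{-\nu}.
\end{equation}

\subsection{Latent Gaussian Representation}

Let $M(\mu,\Sigma)=\E\prod_j\beta_j^2$ for $\beta\sim N_q(\mu,\Sigma)$, so that $d_k=1/M(0,U_k^{-1})$. Write $\cond(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Since $M(\sigma\mu,\sigma^2\Sigma)=\sigma^{2q}M(\mu,\Sigma)$, a matrix with $\cond(\Sigma)\le\kappa$ can be rescaled to satisfy $I\preceq\Sigma\preceq\kappa I$.

After rescaling, $\beta$ is the sum of an $N_q(\mu,\Sigma-I)$ vector and independent standard normal noise. Let $v_1,\ldots,v_q$ be the columns of $(\Sigma-I)^{1/2}$ and put $\psi(h)=\log(1+h^2)$. Integrating out the noise gives
\begin{equation}\label{latent}
M(\mu,\Sigma)=\E\exp\Big\{\sum_{j=1}^q\psi(\mu_j+v_j^\top z)\Big\},\qquad z\sim N_q(0,I),\qquad2\rho\sum_{j=1}^qv_jv_j^\top\preceq I.
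\end{equation}
We often use the fact that $\psi$ is $1$-Lipschitz.

\subsection{Variational Approximation}

Let $\Upsilon(s)=\E\log(1+s\xi^2)$. For $\mu=0$, we approximate the tilted law of $z$ in \eqref{latent} by $N_q(0,S)$. Jensen's inequality gives the evidence lower bound
\begin{equation}\label{vb}
V(\Sigma)=\max_{S\succ0}\Big\{\sum_{j=1}^q\Upsilon(v_j^\top Sv_j)-\frac12\big(\tr S-q-\log|S|\big)\Big\}\le\log M(0,\Sigma).
\end{equation}
The objective is concave in $S$, although the prior has $2^q$ modes.

\section{Main Results}\label{sec:main}

We first fix some conventions. Inputs are rational, and real quantities are evaluated to polynomially many bits. A randomized algorithm must succeed with probability at least $3/4$. An algorithm for a positive quantity $Z$ has \emph{exponent} $a$ if it returns an interval of length at most $aq+1$ containing $\log Z$. An NP-hard task has no polynomial time randomized algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

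Throughout, $\kappa>1$ is fixed and $\rho$ is as in \eqref{alpha}. For $c>0$, let
\[
g_c(h)=\psi(h)-ch^2,\qquad\Delta(c)=\max_hg_c(h).
\]
Thus $\Delta(c)=c-1-\log c$ for $c\le1$, and $\Delta(c)=0$ for $c\ge1$.

The results on $d_k$ need no further assumptions. For the marginal likelihood we use the following conditions, in which $C,\lambda,a_1,a_2$ are positive constants.

\medskip
\noindent\textbf{Condition (B1)} $q^4=o(n)$ and $\max_{i,j}|x_{ij}|\le C$.

\noindent\textbf{Condition (B2)} The maximum likelihood estimate $\widehat\beta$ exists, and $\lambda_{\min}\{H_n(\widehat\beta)\}\ge\lambda n$.

\noindent\textbf{Condition (B3)} $\lambda_2\ge a_1$, and $\lambda_1$ and the eigenvalues of $U_k$ lie in $[a_1,a_2]$.
\medskip

Condition (B1) covers every model size permitted by Conditions (A1) and (A2) of \citet{CL}. Condition (B2) is their lower eigenvalue bound, evaluated at $\widehat\beta$. Condition (B3) allows $\lambda_2$ to be fixed or to diverge.

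\subsection{Approximability of the Normalizing Constant}

\begin{theorem}[Tractable range]\label{thm:easy}
Suppose that $\cond(\Sigma)\le\kappa$. For any $\mu$, a randomized algorithm estimates $M(\mu,\Sigma)$ to relative error $\epsilon$ in time polynomial in the input length, $1/\epsilon$ and $e^{q\Delta(\rho)}$. There is also a polynomial time randomized algorithm with exponent $\Delta(\rho)$.
\end{theorem}

When $\kappa\le3/2$ we have $\Delta(\rho)=0$, so Theorem \ref{thm:easy} gives a fully polynomial randomized approximation scheme for $d_k$. The next theorem shows that this range cannot be enlarged, and quantifies the error beyond it.

\begin{theorem}[Unavoidable error]\label{thm:hard}
If $\kappa>3/2$, then $\alpha(\kappa)>0$. For every $a<\alpha(\kappa)$, it is NP-hard to attain exponent $a$ for $d_k$ over the matrices with $\cond(U_k)\le\kappa$.
\end{theorem}

A Taylor expansion shows that $\alpha(\kappa)$ and $\Delta(\rho)$ are asymptotic to $\frac43(\kappa-\frac32)^2$ and $2(\kappa-\frac32)^2$ as $\kappa\downarrow3/2$. The two theorems therefore agree up to a constant factor on any bounded range of $\kappa$. As $\kappa\to\infty$, however, $\Delta(\rho)$ diverges, while $\alpha(\kappa)$ tends to $-\E\log\xi^2=\gamma_E+\log2\approx1.27$, where $\gamma_E$ is Euler's constant. Our main result shows that the lower bound is the correct one as soon as $\kappa\ge10$.

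\begin{theorem}[Optimality of the variational approximation]\label{thm:opt}
If $\kappa\ge10$ and $I\preceq\Sigma\preceq\kappa I$, then in every dimension $q$,
\[
V(\Sigma)\le\log M(0,\Sigma)\le V(\Sigma)+\alpha(\kappa)q.
\]
Consequently, a deterministic polynomial time algorithm attains exponent $\alpha(\kappa)$ for $d_k$ over the matrices with $\cond(U_k)\le\kappa$, and attaining any smaller exponent is NP-hard.
\end{theorem}

\subsection{Approximability of the Marginal Likelihood}

Call a design \emph{$\kappa$-regular} if $n\ge q^5$, $\max_{i,j}|x_{ij}|\le2$, its columns are centered, and the eigenvalues of $X^\top X/n$ lie in $[1/\kappa,1]$. Define
\[
\kappa_\circ=1+\frac1{2\,\E\{\xi^2/(1+\xi^2)\}}\approx2.452.
\]

\begin{theorem}[Marginal likelihood]\label{thm:ml}
Assume Condition {\rm(B3)}.
\begin{enumerate}
\item[(a)] Suppose that Conditions {\rm(B1)} and {\rm(B2)} hold, and that $U_k$ and $H_n(\widehat\beta)$ have condition numbers at most $3/2$. Then a polynomial time randomized algorithm estimates $m_k(y)$ with relative error $o(1)$ as $n\to\infty$.
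\item[(b)] Let $U_k=I$, $\kappa>3/2$ and $a<\alpha(\kappa)$. It is NP-hard to attain exponent $a$ for $m_k(y)$, even for $\kappa$-regular designs and responses with $\widehat\beta=0$.
\item[(c)] Let $U_k=I$ and $\kappa>\kappa_\circ$, and let the $y_i$ be independent fair coins. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $a>0$ such that no polynomial time algorithm attains exponent $a$ for $m_k(y)$ on every $\kappa$-regular design. Here the success probability is taken over both $y$ and the algorithm.
\end{enumerate}
\end{theorem}

The instances in (b) satisfy Conditions (B1) and (B2) and have $\cond\{H_n(\widehat\beta)\}\le\kappa$, so the constant $3/2$ in (a) is sharp. Part (c) shows that the responses need not be chosen adversarially. Both lower bounds apply to every polynomial time implementation of a Laplace approximation.

\subsection{Comparison with Existing Work}

Exact formulas for Gaussian product moments, such as that of \citet{Kan}, have exponentially many terms. \citet{RT} wrote a nonlocal marginal likelihood as a local one times a posterior moment, and \citet{RAB} studied expansions of the likelihood around a convenient point. Lemma \ref{lem:gauss} combines these two ideas. \citet{LCM} proved accurate Laplace approximations in high-dimensional generalized linear models under data-dependent Gaussian priors. We know of no earlier computational lower bound for normalizing a nonlocal prior.

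The closest results concern the permanent of a positive semidefinite matrix, which is the analog of $M(0,\Sigma)$ for complex Gaussian vectors. \citet{Bar} represented it as a log-concave integral when the eigenvalues lie in $[1,2]$. The case $\kappa\le3/2$ of Theorem \ref{thm:easy} is his argument, adapted to real vectors with nonzero mean. \citet{Mei} and \citet{ENO} proved hardness of approximation using matrices of low rank. Our proof of Theorem \ref{thm:hard} follows the latter in replicating the subspace construction of \citet{GRSW}, \citet{BRS} and \citet{BGGLT}.

\citet{AE} matched the lower bound of \citet{ENO} by a Gaussian entropy argument, and so found the optimal exponent $\gamma_E$ for permanents with no restriction on the spectrum. Their argument, applied to \eqref{vb}, gives $\gamma_E+\log2$, the limit of $\alpha(\kappa)$. Theorem \ref{thm:opt} determines the exponent at finite condition numbers, where a new obstacle appears. To attain $\alpha(\kappa)$, the Gaussian approximation must have smaller variance than its target, and shrinking the variance costs entropy. We pay for this loss with a rearrangement inequality, and balance the two by a fixed point argument.

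For Ising models under a spectral constraint, \citet{GKK} proved hardness beyond the threshold of tractability, and \citet{GSV} identified the critical window. These results do not determine the optimal exponent beyond the threshold.

\section{Posterior Computation}\label{sec:comp}

By Lemma \ref{lem:gauss}, computing $m_k(y)$ reduces to computing $M\{\widehat\beta,H_n(\widehat\beta)^{-1}\}$ and $M(0,U_k^{-1})$. We give two procedures, both applied after rescaling to $I\preceq\Sigma\preceq\kappa I$.

The first fills in the dip between the two maxima of $g_\rho$. Set $\bar g(h)=\Delta(\rho)$ if $h^2\le1/\rho-1$, and $\bar g(h)=g_\rho(h)$ otherwise. Define
\[
\bar\psi(h)=\bar g(h)+\rho h^2,\qquad\Phi(z)=\sum_j\bar\psi(\mu_j+v_j^\top z)-\|z\|_2^2/2.
\]

\begin{algorithm}[ht]
\caption{Log-concave importance sampling}\label{alg:lc}
\begin{algorithmic}
\State (a) Estimate $\overline M=(2\pi)^{-q/2}\int e^{\Phi(z)}dz$ by log-concave integration.
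\State (b) Draw independent samples of $z$ from the density proportional to $e^\Phi$.
\State (c) Multiply the estimate by the sample mean of $\exp\{\sum_j(\psi-\bar\psi)(\mu_j+v_j^\top z)\}$.
\end{algorithmic}
\end{algorithm}

The second solves \eqref{vb}. The maximizer satisfies $S^{-1}=I-2\sum_j\Upsilon'(v_j^\top Sv_j)v_jv_j^\top$. Because $0\le s\Upsilon'(s)\le1$, it follows that $S\succeq I$ and $\tr S\le3q$. On the set $I\preceq S\preceq3qI$, the gradient of the objective has norm $O(q)$. Hence Algorithm \ref{alg:vb} runs in polynomial time, with $\Upsilon$ and $\Upsilon'$ evaluated by univariate quadrature.

\begin{algorithm}[ht]
\caption{Gaussian variational approximation}\label{alg:vb}
\begin{algorithmic}
\State (a) Maximize \eqref{vb} over $I\preceq S\preceq3qI$ by projected gradient ascent.
\State (b) Obtain a value $\widehat V$ with $V(\Sigma)-1\le\widehat V\le V(\Sigma)$.
\State (c) Return $[\widehat V,\widehat V+\alpha(\kappa)q+1]$ as the interval for $\log M(0,\Sigma)$.
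\end{algorithmic}
\end{algorithm}

\section{Discussion}\label{sec:disc}

We have treated the pMOM prior of order $r=1$, which is the order used in the numerical work of \citet{CL}. For general $r$,
\[
\E(h+\xi)^{2r}=(2r-1)!!\prod_{l=1}^r(1+h^2/z_l^2),
\]
where the $z_l$ are the positive zeros of the Hermite polynomial $He_{2r}$, and $\sum_lz_l^{-2}=r$. If $\log(1+s)$ is replaced by $\sum_l\log(1+s/z_l^2)$, the proofs of Theorems \ref{thm:easy} and \ref{thm:hard} change only in constants and in the location of the maximum of $g_\rho$. The threshold becomes $1+1/(2r)$. Our proof of Theorem \ref{thm:opt} is specific to $r=1$.

We have not determined the exact exponent for $3/2<\kappa<10$, or for a general mean $\mu$ when $\kappa>3/2$. We also do not know the complexity for pure noise responses when $3/2<\kappa\le\kappa_\circ$. Finally, our lower bounds are worst case over matrices of growing order. They do not conflict with selection consistency, which concerns the exact posterior, and particular structured scale matrices may remain tractable at any condition number.

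\newpage
\section*{Supplementary Material}

The proofs use three lemmas, which are stated and proved at the end.

\begin{proof}[Proof of Theorem \ref{thm:easy}]
We use the following consequence of \citet{AK} and \citet{LV}. Suppose that a concave function $\Phi$ on $\R^q$ can be evaluated and satisfies
\[
\big|\Phi(z)-\Phi(0)+\|z\|_2^2/2\big|\le A(1+\|z\|_2).
\]
Then, in time polynomial in $q$, $A$ and $1/\epsilon$, one can estimate $\int e^\Phi$ to relative error $\epsilon$ with probability $1-\epsilon$. In the same time, one can sample from the normalized density within total variation distance $\epsilon$.

The function $\bar g$ is a concave nonincreasing function of $h^2$, so it is concave in $h$. The remaining part of $\Phi$ is quadratic, with Hessian $2\rho\sum_jv_jv_j^\top-I\preceq0$. Thus $\Phi$ is concave. Since $0\le\bar\psi-\psi\le\Delta(\rho)$ and $\psi$ is $1$-Lipschitz, we may take $A=q\Delta(\rho)+\sqrt{q\kappa}$.

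The weights in step (c) of Algorithm \ref{alg:lc} lie in $[e^{-q\Delta(\rho)},1]$. By \eqref{latent}, their mean is $M(\mu,\Sigma)/\overline M$. Step (a) alone therefore gives exponent $\Delta(\rho)$. For relative error $\epsilon$, Chebyshev's inequality shows that $O(\epsilon^{-2}e^{2q\Delta(\rho)})$ samples suffice, each drawn within total variation distance $\epsilon e^{-q\Delta(\rho)}/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Apply Lemma \ref{lem:hard} with $\varphi=\psi$. Here $g''(0)=2-2\rho>0$, and $\alpha(\kappa)=A_1-A_0>0$. Both maxima in \eqref{alpha} are finite convex functions of $\rho>0$, so $\alpha$ is continuous. After slightly decreasing $\kappa$, we may assume that it is rational.

Take $\Sigma=I+(\kappa-1)\Pi$ and $U_k=\Sigma^{-1}$. By \eqref{latent}, $1/d_k$ is the quantity $Z$ in the lemma. If $2\epsilon<\alpha(\kappa)-a$, an interval of length $aq+1$ separates the two cases of the lemma for all large $q$.
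\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
In view of \eqref{vb}, Algorithm \ref{alg:vb} and Theorem \ref{thm:hard}, only the upper bound needs proof. Note that $\rho\le1/18$. For $0<c<1$, write
\[
s(c)=1/c-1,\qquad G_c(x)=\Upsilon(x)-cx,
\]
and let $\ell(c)$ be the function in Lemma \ref{lem:rearr}.

\medskip
\noindent\emph{Step 1: Two scalar inequalities.}
Put $u(x)=1/\Upsilon'(x)$. Since
\[
\Upsilon'(x)=\E\frac{\xi^2}{1+x\xi^2}=\E\frac1{1+x\chi_3^2},
\]
$u$ is a harmonic mean of positive affine functions, and hence is concave. It is increasing, $u(0)=1$, and Jensen's inequality applied to the first expectation gives $u(x)\ge1+x$.

Define $\theta\in(0,1]$ by $u\{\theta s(\rho)\}=1/\rho$. The two maxima in \eqref{alpha} are attained at $s(\rho)$ and $\theta s(\rho)$. The graph of $u$ meets the line $1+x/\theta$ at $0$ and at $\theta s(\rho)$, so concavity gives
\begin{equation}\label{cross}
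u(\theta s)\ge1+s\quad\text{for }s\le s(\rho),\qquad u(\theta s)\le1+s\quad\text{for }s\ge s(\rho).
\end{equation}
Consider $D(s)=\log(1+s)-\Upsilon(\theta s)-(1-\theta)\rho s$. By \eqref{cross},
\[
D'(s)\ge(1-\theta)\{(1+s)^{-1}-\rho\}\ge0\quad\text{for }s\le s(\rho),
\]
and both inequalities are reversed for $s\ge s(\rho)$. Thus $D\le D\{s(\rho)\}=\alpha(\kappa)$. At $s=s(c)$, this reads
\begin{equation}\label{scalar1}
\Delta(c)-G_c\{\theta s(c)\}+(1-\theta)(c-\rho)s(c)\le\alpha(\kappa),\qquad0<c<1.
\end{equation}

Next we bound $\theta$. With $a=x^{-1/2}$, we have
\[
1-x\Upsilon'(x)=\E(1+x\xi^2)^{-1}=ae^{a^2/2}\int_a^\infty e^{-t^2/2}dt.
\]
At $x=49/4$ this equals $0.289\ldots<0.3$, so $u(49/4)<18\le1/\rho$. Hence $\theta s(\rho)>49/4$. The ratio $\{u(x)-1\}/x$ is nonincreasing and equals $1/\theta$ at $\theta s(\rho)$. Therefore $\theta>49/68>0.72$.

Let $f(x)=x-\theta\log(1+x/\theta)$. It is convex in $x$, decreasing in $\theta$, and vanishes at $x=0$. Moreover,
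\[
f(6/5)\le1.2-0.72\log(8/3)<1/2.
\]
It follows that $f(x)\le5x/12$ on $[0,6/5]$. For $c\le\rho$ we have $\ell(c)=5c/6$. The second part of \eqref{cross} then gives, for $c\le\rho$ and $0\le x\le1/\ell(c)$,
\begin{equation}\label{scalar2}
G_c\{\theta s(c)\}-G_c\{\theta s(c)+x\}\le\int_0^x\Big(c-\frac1{1/c+t/\theta}\Big)dt=f(cx)\le\frac{\ell(c)x}2.
\end{equation}

\medskip
\noindent\emph{Step 2: Upper and lower bounds with the same determinant.}
Let $c\in(0,1)^q$ satisfy $Q(c):=I-2\sum_jc_jv_jv_j^\top\succeq0$. Define
\[
Y=\Big\{Q(c)+\sum_j\ell(c_j)v_jv_j^\top\Big\}^{-1},\qquad Y_j=v_j^\top Yv_j.
\]
The inverse exists, because a null vector $z$ would be orthogonal to every $v_j$, and then $z^\top Q(c)z=\|z\|_2^2$. Since $Y^{-1}\succeq\ell(c_j)v_jv_j^\top$, we have $Y_j\le1/\ell(c_j)$.

The rearrangement inequality of \citet{Rog} and \citet{BLL} states that
\[
\int_{\R^q}\prod_if_i(b_i^\top z)\,dz\le\int_{\R^q}\prod_if_i^*(b_i^\top z)\,dz.
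\]
Here the $b_i$ are finitely many nonzero vectors, the $f_i$ are nonnegative measurable functions on $\R$ vanishing at infinity, and $f_i^*$ is the symmetric decreasing rearrangement of $f_i$. We apply it to
\[
M(0,\Sigma)=(2\pi)^{-q/2}\int e^{-z^\top Q(c)z/2}\prod_je^{g_{c_j}(v_j^\top z)}dz.
\]
Diagonalizing $Q(c)$ writes the first factor as a product of centered Gaussian functions of linear forms, which rearrangement leaves unchanged. Any factor with $v_j=0$ equals $1\le e^{\Delta(c_j)}$. Lemma \ref{lem:rearr} therefore yields
\begin{equation}\label{upper}
\log M(0,\Sigma)\le\sum_j\Delta(c_j)+\tfrac12\log|Y|.
\end{equation}

Now let $W\succeq0$ satisfy $\tr\{WQ(c)\}=0$, and put $W_j=v_j^\top Wv_j$. Then
\[
\tr W=2\sum_jc_jW_j,\qquad\tr Y-q=\sum_j\{2c_j-\ell(c_j)\}Y_j.
\]
Taking $S=Y+W$ in \eqref{vb} and using $|S|\ge|Y|$, we obtain
\begin{equation}\label{lower}
V(\Sigma)\ge\sum_j\big\{G_{c_j}(Y_j+W_j)+\tfrac12\ell(c_j)Y_j\big\}+\tfrac12\log|Y|.
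\end{equation}
The spectral bound in \eqref{latent} gives $\tr W\ge2\rho\sum_jW_j$, and hence
\begin{equation}\label{budget}
\sum_j(c_j-\rho)W_j\ge0.
\end{equation}
Combining \eqref{upper}--\eqref{budget}, we find that $\log M(0,\Sigma)-V(\Sigma)\le\sum_je_j$, where
\[
e_j=\Delta(c_j)-G_{c_j}(Y_j+W_j)-\tfrac12\ell(c_j)Y_j+\frac{1-\theta}\theta(c_j-\rho)W_j.
\]

\medskip
\noindent\emph{Step 3: Choice of $c$ and $W$.}
Fix $0<\delta<\rho/2$. Let $\omega:(0,1)\to[0,1]$ be continuous, equal to $0$ on $(0,\rho-\delta]$ and equal to $1$ on $[\rho,1)$. On the compact convex set
\[
\mathcal K=\{c\in[\delta,1-\delta]^q:Q(c)\succeq0\},
\]
define the continuous map $F$ by $F_j(c)=\theta s(c_j)-\omega(c_j)Y_j$.

By Brouwer's theorem, some $c\in\mathcal K$ equals the Euclidean projection of $c+F(c)$ onto $\mathcal K$. This $c$ maximizes the linear function $c'\mapsto F(c)^\top c'$ over $\mathcal K$. The point $(\rho/2)\one$ is strictly feasible, so the Karush--Kuhn--Tucker conditions hold. They provide $W\succeq0$ with $\tr\{WQ(c)\}=0$ and
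\[
W_j=F_j\ \text{ if }\delta<c_j<1-\delta,\qquad W_j\le F_j\ \text{ if }c_j=1-\delta,\qquad W_j\ge F_j\ \text{ if }c_j=\delta.
\]

The last case cannot occur when $\delta$ is small. Indeed, each index with $c_i>\rho$ has $W_i\le s(c_i)\le1/c_i$, so it contributes at most $1$ to \eqref{budget}. Indices with $c_i\le\rho$ contribute at most $0$. An index with $c_j=\delta$ would contribute at most $-(\rho-\delta)\theta s(\delta)$, which is less than $-q$ for small $\delta$.

\medskip
\noindent\emph{Step 4: Bounding each term.}
If $c_j=1-\delta$, then $Y_j+W_j\le s(1-\delta)$, and so $e_j\le O(\delta)$.

If $\rho\le c_j<1-\delta$, then $Y_j+W_j=\theta s(c_j)$ and $W_j\le\theta s(c_j)$. Thus \eqref{scalar1} gives $e_j\le\alpha(\kappa)$.

If $\delta<c_j<\rho$, then $Y_j+W_j=\theta s(c_j)+x$, where $x=\{1-\omega(c_j)\}Y_j$ satisfies $0\le x\le Y_j\le1/\ell(c_j)$. By \eqref{scalar1} and \eqref{scalar2},
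\[
e_j\le\alpha(\kappa)+\frac{1-\theta}\theta(\rho-c_j)\,\omega(c_j)Y_j.
\]
The last term vanishes unless $c_j>\rho-\delta$. In that case $Y_j\le12/(5\rho)$, so the term is $O(\delta)$.

We conclude that $\log M(0,\Sigma)-V(\Sigma)\le q\{\alpha(\kappa)+O(\delta)\}$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ml}]
(a) We have
\[
\lambda n\|\widehat\beta\|_2^2\le\widehat\beta^\top H_n(\widehat\beta)\widehat\beta=\sum_i\frac{(x_i^\top\widehat\beta)^2}{4\cosh^2(x_i^\top\widehat\beta/2)}\le n.
\]
Thus $\widehat\beta$ lies in a known ball, and $L_n$ is strongly concave near $\widehat\beta$ by \eqref{hess} below. Concave maximization finds, in polynomial time, a point $\widetilde\beta$ within distance $1/n$ of $\widehat\beta$. This point satisfies the hypotheses of Lemma \ref{lem:gauss}, and $\cond\{H_n(\widetilde\beta)\}\le3/2+O(1/q)$. The corresponding value of $q\Delta(\rho)$ is bounded. Hence Algorithm \ref{alg:lc} estimates both $d_k$ and the moment in Lemma \ref{lem:gauss} to relative error $1/n$ in polynomial time.

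\medskip
(b) After slightly decreasing $\kappa$, assume that $\sqrt\kappa$ is rational. Take $P,m,N,\Pi$ as in Lemma \ref{lem:hard}, and set
\[
B=I-(1-\kappa^{-1/2})\Pi,\qquad\Sigma=B^{-2}=I+(\kappa-1)\Pi.
\]
Let $\mathcal H$ be the Kronecker power of $\one\one^\top-2I_4$ that has order $N$. Its entries are $\pm1$, and it satisfies $\mathcal H^\top\mathcal H=NI$ and $\mathcal H\one=\sqrt N\one$. Let $\mathcal H_1$ consist of its first $m$ columns, and put $O=\mathcal H_1\otimes\mathcal H$. Then $O^\top O=N^2I_q$, and the entries of
\[
O\Pi=(\mathcal H_1P)\otimes N^{-1/2}\one\one^\top
\]
have modulus at most $\sqrt{m/N}\le1$.

Form $X$ by stacking $q^4$ copies of $OB$ with alternating signs. Then $n=q^4N^2\ge q^5$ and $X^\top X=nB^2$, so $X$ is $\kappa$-regular. Also $H_n(0)^{-1}=4\Sigma/n$.

Set $y_i=1$ on the first half of the copies and $y_i=0$ on the rest. The score at zero vanishes, so $\widehat\beta=0$. By Lemma \ref{lem:gauss}, $m_k(y)$ equals $\{1+o(1)\}M(0,\Sigma)$ times an explicit factor. The claim now follows as in the proof of Theorem \ref{thm:hard}.

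\medskip
(c) Use the same construction, and expand at $\widetilde\beta=0$. The score is $q^2BO^\top\eta/2$, where the $N^2$ entries of $\eta$ are independent standardized sums of $q^4$ random signs. In the notation of Lemma \ref{lem:gauss}, $z_0=O^\top\eta/N$. Since $\E\|z_0\|_2^2=q$, we have $\|z_0\|_2^2\le100q$ with probability at least $0.99$. On this event, $m_k(y)$ equals $\{1+o(1)\}M(B^{-1}z_0,\Sigma)$ times an explicit factor.

By the central limit theorem in the quadratic Wasserstein distance, we can couple the entries of $\eta$ independently with standard normal variables $\eta_i'$ so that $\E(\eta_i-\eta_i')^2\to0$. Then $z'=O^\top\eta'/N$ is standard normal in $\R^q$, and $\E\|z_0-z'\|_2^2=o(q)$. Moreover, $B^{-1}-I$ has bounded norm and rank at most $m=o(q)$. Hence $\E\|B^{-1}z_0-z'\|_1=o(q)$, and \eqref{latent} gives
\[
\log M(B^{-1}z_0,\Sigma)=\log\E_h\exp\Big\{\sum_j\psi(z_j'+h_j)\Big\}+o_P(q),\qquad h\sim N_q\{0,\Pi/(2\rho)\}.
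\]

The vector $h$ is constant on each of $m$ blocks of length $N$. Let $\varphi(x)=\E\psi(x+\xi)$. On each block, $\sup_x|N^{-1}\sum_j\psi(z_j'+x)-\varphi(x)|$ is at most the $1$-Wasserstein distance between the empirical law of the block and $N(0,1)$. The mean of this distance tends to zero. The last display therefore equals $\log Z+o_P(q)$, with $Z$ as in Lemma \ref{lem:hard} for this $\varphi$.

Finally, $\varphi''(0)=\E\{\xi\psi'(\xi)\}=1/(\kappa_\circ-1)>2\rho$, so the lemma applies. An algorithm with exponent $a<A_1-A_0$ would separate its two cases with probability at least $0.74-o(1)$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\begin{lemma}\label{lem:rearr}
There is a continuous function $\ell:(0,1)\to(0,\infty)$, with $\ell(c)=5c/6$ for $c\le1/18$, such that
\[
(e^{g_c})^*(h)\le\exp\{\Delta(c)-\ell(c)h^2/2\}\qquad\text{for all }h\in\R.
\]
\end{lemma}

\begin{proof}
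With $t=c(1+h^2)$, we have $\Delta(c)-g_c(h)=t-1-\log t$. For $b>0$, let $t_-<1<t_+$ solve $t-1-\log t=b$. The set $\{g_c\ge\Delta(c)-b\}$ has length $2L/\sqrt c$, where
\[
L=\sqrt{t_+-c}-\sqrt{\max(t_--c,0)}.
\]
It suffices to show that $L^2\le2bc/\ell(c)$ for all $b>0$.

Write $t_+-t_-=\log(t_+/t_-)=2x$. Then
\[
t_\pm=x(\coth x\pm1),\qquad\sqrt{t_+t_-}=\frac x{\sinh x},\qquad b=x\coth x-1+\log\frac{\sinh x}x.
\]
The inequality $\sqrt{t_+t_-}\ge1+\log\sqrt{t_+t_-}$ gives
\begin{equation}\label{roots}
(\sqrt{t_+}-\sqrt{t_-})^2\le2b.
\end{equation}
For any $c\in(0,1)$, we deduce that
\[
L\le\frac{t_+-t_-}{\sqrt{t_+-c}}\le\frac{2(\sqrt{t_+}-\sqrt{t_-})}{\sqrt{1-c}}\le2\sqrt{\frac{2b}{1-c}}.
\]
So the value $c(1-c)/4$ is always admissible for $\ell(c)$.

Now let $c\le0.057$. We show that $L^2\le12b/5$, so that $5c/6$ is admissible.

Suppose first that $x\ge2$. As a function of $x$, $b$ is convex, vanishes at $0$, and equals $1.669\ldots>5/3$ at $x=2$. Hence $b\ge5x/6$, and $L^2\le t_+-t_-=2x\le12b/5$.

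Suppose next that $x\le2$. Then $t_-\ge4/(e^4-1)>0.0746$, while $t_+\ge1$. Consequently,
\[
\big(\sqrt{t_+}-\sqrt{t_+-c}\big)+\big(\sqrt{t_-}-\sqrt{t_--c}\big)\le0.029+0.141=0.17.
\]
Also $(\sqrt{t_+}+\sqrt{t_-})^2=2x\coth(x/2)\ge4$. Therefore
\[
L=\frac{t_+-t_-}{\sqrt{t_+-c}+\sqrt{t_--c}}\le\frac{\sqrt{t_+}-\sqrt{t_-}}{0.915}.
\]
Since $0.915^2>5/6$, \eqref{roots} gives $L^2\le12b/5$.

Finally, interpolate continuously between the two admissible values on $[1/18,0.057]$.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $\varphi$ be an even function with bounded continuous derivatives of orders one to four. Let $\rho>0$, and suppose that $g(h)=\varphi(h)-\rho h^2$ has $g''(0)>0$. Then
\[
A_0:=\max_{s\ge0}\E g(\sqrt s\,\xi)<A_1:=\max_hg(h).
\]
For a rational orthogonal projection matrix $P$ of order $m$, let $N$ be the least power of $4$ with $N\ge m$. Put
\[
q=mN,\qquad\Pi=P\otimes N^{-1}\one_N\one_N^\top,\qquad Z=\E\exp\Big\{\sum_{j=1}^q\varphi(h_j)\Big\},\quad h\sim N_q\{0,\Pi/(2\rho)\}.
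\]
For $0<\epsilon<(A_1-A_0)/2$, it is NP-hard, given $P$, to distinguish $\log Z\ge(A_1-\epsilon)q$ from $\log Z\le(A_0+\epsilon)q$.
\end{lemma}

\begin{proof}
Both maxima are attained, because $\varphi$ is Lipschitz. We have $g(0)<A_1$. For $s>0$, the variable $\sqrt s\,\xi$ has full support, so $\E g(\sqrt s\,\xi)<A_1$. Thus $A_0<A_1$.

We reduce from smooth label cover. An instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $\pi_{e,u}:[R]\to[R']$ for each edge $e$ and endpoint $u$. A labeling $(i_u)$ satisfies $e=\{u,u'\}$ if $\pi_{e,u}(i_u)=\pi_{e,u'}(i_{u'})$.

We use the theorem of \citet{GRSW}, as stated in \citet[Theorem 2.9]{BGGLT}. For each $\zeta>0$ there is $D$, and for each integer $J\ge1$ there are then $R$ and $R'$, with the following property. It is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a fraction $\zeta$ of the edges, even when:
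\begin{itemize}
\item every fiber of every $\pi_{e,u}$ has at most $D$ elements;
\item at each vertex $u$, any two distinct labels have the same image under $\pi_{e,u}$ for at most a fraction $1/J$ of the incident edges;
\item any set of $\delta|\mathcal V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.
\end{itemize}

Consider families of vectors $a_u\in\R^R$ such that, on every edge, the sums of $a_u$ and $a_{u'}$ over corresponding fibers agree. Let $\mathcal S$ be the space of the resulting arrays
\[
x(u,\sigma)=a_u^\top\sigma,\qquad u\in\mathcal V,\quad\sigma\in\{\pm1\}^R.
\]
It is a rational subspace of $\R^m$, where $m=2^R|\mathcal V|$. Its projection matrix $P$ can be computed in polynomial time. Put
\[
A=\max_{x\in\mathcal S}m^{-1}\sum_jg(x_j).
\]
If the instance is satisfiable, let $a_u$ be the unit vector of the label of $u$, multiplied by a maximizer of $g$. This shows that $A=A_1$.

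Suppose instead that no labeling satisfies more than a fraction $\zeta$ of the edges. Fix $\delta>0$ and put $K=\|\varphi'\|_\infty/\rho$. For a point of $\mathcal S$, let $\mathcal V_0$ be the set of vertices with $\|a_u\|_2\le K$ and $\|a_u\|_\infty\ge\delta$. We claim that $|\mathcal V_0|<\delta|\mathcal V|$, provided that
\[
\zeta<\frac{\delta^6}{64K^4},\qquad J\ge\frac4{\delta^2}\Big(\frac{4DK}\delta\Big)^4.
\]

Assume the contrary. For $u\in\mathcal V_0$, the set $T_u=\{i:|a_u(i)|\ge\delta/(4D)\}$ has at most $(4DK/\delta)^2$ elements. By the second and third properties, at least $\delta^2|\mathcal E|/4$ edges lie within $\mathcal V_0$ and have both maps injective on the respective sets $T_u$.

On such an edge, choose $i$ with $|a_u(i)|\ge\delta$. The sum over its fiber has modulus at least $3\delta/4$. The corresponding fiber at $u'$ has the same sum and meets $T_{u'}$ at most once. It therefore contains a label $i'$ with $|a_{u'}(i')|\ge\delta/2$.

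Now label each $u\in\mathcal V_0$ independently and uniformly from $\{i:|a_u(i)|\ge\delta/2\}$, a set of size at most $4K^2/\delta^2$. The expected fraction of satisfied edges is at least $\delta^6/(64K^4)>\zeta$. This contradiction proves the claim.

For $u\notin\mathcal V_0$ there are two cases. If $\|a_u\|_2>K$, then
\[
\E_\sigma g(a_u^\top\sigma)\le g(0)+\|\varphi'\|_\infty\|a_u\|_2-\rho\|a_u\|_2^2\le A_0.
\]
Otherwise, $\|a_u\|_2\le K$ and $\|a_u\|_\infty<\delta$. Replace the signs by standard normal variables one at a time. Since the first three moments agree,
\[
\E_\sigma g(a_u^\top\sigma)\le A_0+\|\varphi^{(4)}\|_\infty K^2\delta^2/6.
\]
The vertices in $\mathcal V_0$ add at most $\delta(A_1-A_0)$ to the average. Choosing first $\delta$, then $\zeta$, and then $J$, we obtain $A\le A_0+\epsilon/2$.

It remains to compare $A$ with $Z$. With $d=\dim\mathcal S\le m$,
\[
Z=(N\rho/\pi)^{d/2}\int_{\mathcal S}\exp\Big\{N\sum_{j=1}^mg(x_j)\Big\}dx.
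\]
For some constant $C$, we have $g''\ge-C$ and $g(h)\le C-\rho h^2/2$. Expanding around a maximizer shows that the integral is at least $e^{qA}\{2\pi/(CN)\}^{d/2}$. Bounding $N-1$ copies of the sum by $mA$ shows that it is at most $e^{(N-1)mA+Cm}(2\pi/\rho)^{d/2}$. Hence
\[
\log Z=qA+O(m\log N)=q\{A+o(1)\},
\]
which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gauss}
Assume Conditions {\rm(B1)} and {\rm(B3)}. For a point $\widetilde\beta$, put
\[
H=H_n(\widetilde\beta),\qquad z_0=H^{-1/2}\nabla L_n(\widetilde\beta),\qquad\mu=\widetilde\beta+H^{-1/2}z_0.
\]
Suppose that $n/\lambda_{\min}(H)$, $\cond(H)$ and $\|z_0\|_2^2/q$ are bounded by a constant. Then, uniformly,
\[
m_k(y)=\{1+o(1)\}\,d_k\,w(\widetilde\beta)\,e^{L_n(\widetilde\beta)+\|z_0\|_2^2/2}\,(2\pi)^{q/2}|H|^{-1/2}M(\mu,H^{-1}).
\]
\end{lemma}

\begin{proof}
Substitute $\beta=\widetilde\beta+H^{-1/2}z$ in \eqref{ml}, and write $M=M(\mu,H^{-1})$. We must compare
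\[
\int e^{L_n(\beta)-L_n(\widetilde\beta)}\frac{w(\beta)}{w(\widetilde\beta)}\prod_j\beta_j^2\,dz
\quad\text{with}\quad
\int e^{z_0^\top z-\|z\|_2^2/2}\prod_j\beta_j^2\,dz=(2\pi)^{q/2}e^{\|z_0\|_2^2/2}M.
\]

The logarithm of the logistic variance function is $1$-Lipschitz. With $\zeta=\max_i\|H^{-1/2}x_i\|_2=O(\sqrt{q/n})$, it follows that
\begin{equation}\label{hess}
e^{-\zeta\|z\|_2}H\preceq H_n(\beta)\preceq e^{\zeta\|z\|_2}H.
\end{equation}
Also $\|\nabla\log w\|_2\le\nu\sqrt{a_2/(2\lambda_2)}=O(q)$, so
\[
|\log w(\beta)-\log w(\widetilde\beta)|=O(qn^{-1/2}\|z\|_2).
\]
By Condition (B1), we can choose $T$ with $T^2/q\to\infty$ and $T^3\sqrt{q/n}\to0$. On the ball $\|z\|_2\le T$, the two integrands then agree up to a uniform factor $1+o(1)$.

Outside the ball, concavity along rays bounds both $L_n(\beta)-L_n(\widetilde\beta)$ and $z_0^\top z-\|z\|_2^2/2$ by $-T\|z\|_2/3$ for large $n$. To control the product, let $\sigma^2=\lambda_{\min}(H^{-1})$. By \eqref{latent}, Jensen's inequality and the Lipschitz property of $\psi$,
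\[
M\ge\sigma^{2q}\exp\Big\{\sum_j\psi(\mu_j/\sigma)-O(q)\Big\}.
\]
Consequently,
\[
\prod_j\beta_j^2\le\sigma^{2q}\exp\Big\{\sum_j\psi(\beta_j/\sigma)\Big\}\le M\exp\{O(q+\sqrt q\,\|z\|_2)\}.
\]
For large $n$, both integrands are therefore at most $Me^{-T\|z\|_2/4}$ outside the ball. Using $\|z\|_2\ge\|z\|_1/\sqrt q$, their integrals over that region are at most
\[
Me^{-T^2/8}(16\sqrt q/T)^q=o(M).
\]
This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anari and Ebrahimnejad(2026)]{AE}
N. Anari and F. Ebrahimnejad. Optimal $e^{(\gamma+o(1))n}$-approximation of the permanent of positive semidefinite matrices. arXiv:2605.21946, 2026.

\bibitem[Applegate and Kannan(1991)]{AK}
D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In \emph{STOC}, 1991.

\bibitem[Barvinok(2020)]{Bar}
A. Barvinok. A remark on approximating permanents of positive definite matrices. arXiv:2005.06344, 2020.

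\bibitem[Bhattiprolu et~al.(2018)]{BGGLT}
V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani. Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425, 2018.

\bibitem[Brascamp et~al.(1974)]{BLL}
H. J. Brascamp, E. H. Lieb and J. M. Luttinger. A general rearrangement inequality for multiple integrals. \emph{Journal of Functional Analysis}, 17:227--237, 1974.

\bibitem[Bri\"et et~al.(2015)]{BRS}
J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. In \emph{FOCS}, 2015.

\bibitem[Cao and Lee(2022)]{CL}
X. Cao and K. Lee. Bayesian inference on hierarchical nonlocal priors in generalized linear models. arXiv:2203.07110, 2022.

\bibitem[Ebrahimnejad et~al.(2024)]{ENO}
F. Ebrahimnejad, A. Nagda and S. Oveis Gharan. On approximability of the permanent of PSD matrices. arXiv:2404.10959, 2024.

\bibitem[Galanis et~al.(2024)]{GKK}
A. Galanis, A. Kalavasis and A. V. Kandiros. On sampling from Ising models with spectral constraints. In \emph{APPROX/RANDOM}, 2024.

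\bibitem[Galanis et~al.(2026)]{GSV}
A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda. Critical window for approximate counting in dense Ising models. arXiv:2603.21406, 2026.

\bibitem[Guruswami et~al.(2016)]{GRSW}
V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Transactions on Algorithms}, 12(1), 2016.

\bibitem[Johnson and Rossell(2012)]{JR}
V. E. Johnson and D. Rossell. Bayesian model selection in high-dimensional settings. \emph{Journal of the American Statistical Association}, 107:649--660, 2012.

\bibitem[Kan(2008)]{Kan}
R. Kan. From moments of sum to moments of product. \emph{Journal of Multivariate Analysis}, 99:542--554, 2008.

\bibitem[Lee et~al.(2024)]{LCM}
J. Lee, M. Chae and R. Martin. Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359, 2024.

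\bibitem[Lov\'asz and Vempala(2006)]{LV}
L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem[Meiburg(2021)]{Mei}
A. Meiburg. Inapproximability of positive semidefinite permanents and quantum state tomography. arXiv:2111.03142, 2021.

\bibitem[Rogers(1957)]{Rog}
C. A. Rogers. A single integral inequality. \emph{Journal of the London Mathematical Society}, 32:102--108, 1957.

\bibitem[Rossell and Telesca(2017)]{RT}
D. Rossell and D. Telesca. Nonlocal priors for high-dimensional estimation. \emph{Journal of the American Statistical Association}, 112:254--265, 2017.

\bibitem[Rossell et~al.(2021)]{RAB}
D. Rossell, O. Abril and A. Bhattacharya. Approximate Laplace approximations for scalable model selection. \emph{Journal of the Royal Statistical Society, Series B}, 83:853--879, 2021.

\end{thebibliography}

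\end{document}
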